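\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Ndim}{\mathrm{Ndim}}
\newcommand{\Pair}{\mathrm{pair}}
\newcommand{\Star}{\mathrm{star}}
\newcommand{\Mr}{M_{\mathrm{rand}}}

\title{Self-Directed Learning under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devale, Phillips and Ramaswami showed that self-directed apple tasting on $n$ points costs $O(\log n)$, $\tilde\Theta(\sqrt n)$ or $\Theta(n)$ mistakes. We prove that such gaps exist for every feedback model. The feedback may be noisy, may depend on the point and on hidden parameters, and may describe other points. We assume finitely many labels, and either finitely many signals or finite Natarajan dimension. Against an oblivious adversary, the minimax number of mistakes is then $O(\log^2 n/\log\log n)$, or between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, or $\Theta(n)$. All four endpoints are attained, and the upper bounds hold even when the points arrive in random order. When the feedback is a fixed channel applied to the prediction and the label, the lowest regime is $O(\log n)$ and a combinatorial parameter, the blind star number, identifies it.
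\end{abstract}

\section{Introduction}

A shopper can learn about an apple without biting it. She can smell it, question the vendor, or notice a bruise and conclude that the whole crate was dropped. Each option gives a different feedback model. For the model in which only a bite is informative, Devale, Phillips and Ramaswami \cite{DPR} found a short list of possible rates. A learner who chooses the order of $n$ points makes a bounded number of mistakes, an unbounded but at most logarithmic number, about $\sqrt n$, or linearly many.

We ask whether this list is special to apple tasting. There is reason to think so. Partial monitoring games can have regret $n^{2/3}$ \cite{BFPRS}. One can also imagine feedback in which an experiment settles polynomially many points at once, which suggests exponents below $1/2$. We show that in the realizable setting no new exponent appears.

Formally, an adversary fixes a pool of $n$ points and a concept. The concept specifies a correct label for each point, and a distribution over signals for each point and each prediction. In each round the learner picks an unplayed point, predicts its label and receives a signal. We place no condition on how the signals relate to the labels. Our main results assume only that there are finitely many signals or that the Natarajan dimension is finite.
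\begin{itemize}
\item \textbf{A trichotomy.} The minimax number of mistakes is (i) $\Theta(n)$, (ii) between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, or (iii) $O(\log^2 n/\log\log n)$.
\item \textbf{Three obstructions.} Only shattered sets and indistinguishable pairs of labelings force linearly many mistakes. Without these, only the block singletons of \cite{DPR} force $\sqrt n$.
\item \textbf{The value of self-direction.} All three upper bounds hold in uniformly random order. So on worst-case pools, choosing the order saves at most polylogarithmic factors.
\item \textbf{Sharpness.} The rates $\log^2 n/\log\log n$ and $\sqrt{n\log n}$ both occur.
\end{itemize}
Two further results complete the picture.
\begin{itemize}
\item If the signal is a noisy function of the prediction and the correct label, the four-way classification of \cite{DPR} holds as stated there. The $\emptyset$-centered star number is replaced by a \emph{blind star number}.
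\item With infinitely many signals and infinite dimension, the rate $\tilde\Theta(n^{1/3})$ occurs. So our assumption cannot be dropped.
\end{itemize}

\section{Literature Review}

\textbf{Apple Tasting:} The model is due to Helmbold, Littlestone and Long \cite{HLL}. Raman et al.\ \cite{RSRT} classified its realizable rates in adversarial order. The closest work to ours is \cite{DPR}, which treats the self-directed order. Its algorithms rely on a prediction of $1$ revealing the label exactly. They also tolerate an adaptive adversary, whereas ours is oblivious throughout.

\textbf{Self-Directed Learning:} Goldman and Sloan \cite{GS} studied the model with full information, and Devulapalli and Hanneke \cite{DH} characterized when its mistake bound is finite. Diakonikolas et al.\ \cite{DKTZ} showed that choosing the order reduces $\log n$ mistakes to $\log\log n$ for halfspaces on random pools.

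\textbf{Partial Monitoring:} Finite partial monitoring games have minimax regret $0$, $\tilde\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$ \cite{BFPRS}. That classification has adversarial outcomes and no concept class. The decision-estimation coefficient \cite{FKQR} bounds regret under very general feedback, but does not by itself say which rates are possible.

\textbf{The Star Number:} Hanneke and Yang \cite{HY} showed that the star number separates logarithmic from polynomial label complexity in active learning. Centered versions appear in \cite{Han}, and Foster et al.\ \cite{FRSX} related star numbers to logarithmic regret in contextual bandits with a gap. Each of these separations concerns one feedback model.

\textbf{Other tools:} Replaying a learner on uniformly random actions is the evaluation method of Li et al.\ \cite{LCLW}. Selecting a hypothesis by pairwise tests goes back to Le Cam and Birg\'e \cite{Bir}. Charging mistakes to information gain follows Russo and Van Roy \cite{RV}. Lattimore and Szepesv\'ari \cite{LS} combined this with the minimax theorem in partial monitoring. One of our examples uses Shamir's secret sharing \cite{Sha}.

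\section{Formal Setup and Definitions}

Let $\X$ be an instance space, $\Y$ a set of $K<\infty$ labels, and $\Sigma$ a measurable space of signals. A \emph{concept} $h$ consists of a labeling $f_h:\X\to\Y$ and a distribution $P_h(x,a)$ on $\Sigma$ for each $x\in\X$ and $a\in\Y$. A \emph{class} $\cH$ is any nonempty set of concepts. Different concepts may share a labeling.

\subsection{The protocol}

The adversary fixes a multiset $S$ of points, called the \emph{pool}, and a concept $h\in\cH$. Copies of a point count as separate elements of the pool. The learner knows $S$ and $\cH$. The following steps repeat until every point has been played.
\begin{enumerate}
\item The learner picks an unplayed $x\in S$ and a prediction $a\in\Y$.
\item It makes a mistake, without being told so, if $a\ne f_h(x)$.
\item It receives a fresh signal drawn from $P_h(x,a)$.
\end{enumerate}
The learner \emph{tastes} a point if its prediction there is uniformly random. With binary labels, it \emph{eats} a point if it predicts $1$. A label that no concept uses acts as a paid query. Regret for bounded losses with a uniform gap equals the number of mistakes up to constant factors, so it is covered as well.

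\subsection{Definitions}

\begin{definition}
Let $M(n)=\sup_{|S|\le n}\inf_{\mathrm{learner}}\sup_{h\in\cH}\E[\text{number of mistakes}]$. Define $\Mr(n)$ in the same way, except that the points of $S$ arrive one at a time in uniformly random order. Clearly $M(n)\le\Mr(n)$.
\end{definition}

\begin{definition}[\textbf{Natarajan dimension} \cite{Nat}]
A set $W$ is \emph{shattered} if there are two labelings that differ everywhere on $W$, and every pointwise choice between them equals $f_h|_W$ for some $h\in\cH$. The supremum of the sizes of shattered sets is $\Ndim(\cH)$. For $K=2$ this is the VC dimension.
\end{definition}

\begin{definition}[\textbf{Pairs and stars}]
A \emph{pair} of size $m$ is a pool of $m$ points with two labelings that differ at every point. It is \emph{easy} if some learner on this pool makes at most $m/10$ expected mistakes against every concept that induces one of the two labelings.

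A \emph{star} of order $s$ is a pool split into $s$ unordered blocks of $s$ points, together with a \emph{center} labeling and one \emph{witness} labeling per block. Each witness differs from the center exactly on its block. The star is \emph{easy} if some learner on this pool makes at most $s/10$ expected mistakes against every concept that induces the center or a witness.

Let $\Pair(\cH)$ be the least $m\ge1$ such that all pairs of size $m$ are easy. Let $\Star(\cH)$ be the least $s\ge1$ such that all stars of order $s$ are easy. Each is $\infty$ if there is no such number.
\end{definition}

We use the following standard facts. If $\Ndim(\cH)=d$, then $\cH$ induces at most $(nK^2)^d$ labelings on $n$ points \cite[Lemma 29.4]{SB}. Pinsker's inequality states that $\KL\ge2\TV^2$. The affinity $\Aff(P,Q)=\sum_o\sqrt{P(o)Q(o)}$ is multiplicative over products, bounds both errors of the likelihood ratio test, and is at most $1-\TV(P,Q)^2/2$. Finally, suppose an observation $o$ has law $P_f$ given a random $f$, and marginal law $P$. Pinsker's inequality and the triangle inequality give, for an independent copy $f'$ of $f$,
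\begin{equation}\label{eq:info}
I(f;o)\ \ge\ 2\,\E\,\TV(P_f,P)^2\ \ge\ \tfrac12\,\E\,\TV(P_f,P_{f'})^2 .
\end{equation}
Throughout, $L=\ln n$. Implied constants may depend on $\cH$, but not on $n$ or the pool.

\section{Trichotomy under arbitrary feedback}

Our main result lists the possible rates.

\begin{theorem}\label{thm:main}
Suppose that $\Sigma$ is finite or $\Ndim(\cH)<\infty$. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] $M(n)\ge n/10$ for all $n$.
\item[(ii)] $M(n)\ge\lfloor\sqrt n\rfloor/10$ for all $n$, and $\Mr(n)=O(\sqrt{n\log n})$.
\item[(iii)] $\Mr(n)=O(\log^2n/\log\log n)$.
\end{itemize}
\end{theorem}

It follows from a description of which case applies.

\begin{theorem}\label{thm:which}
Under the same assumption:
\begin{itemize}
\item If $\Ndim(\cH)=\infty$ or $\Pair(\cH)=\infty$, then (i) holds.
\item If both are finite and $\Star(\cH)=\infty$, then (ii) holds.
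\item If all three are finite, then (iii) holds.
\end{itemize}
\end{theorem}

We begin with infinite dimension. This case needs an argument, because the signal at one point may describe others.

\begin{theorem}\label{thm:linear}
If $\Sigma$ is finite and $\Ndim(\cH)=\infty$, then $M(n)\ge n/2$.
\end{theorem}
\begin{proof}
Take a shattered set $W$, and for each $z\in\{0,1\}^W$ a concept that makes the choices $z$. Draw $z$ uniformly, and draw the pool $x_1,\dots,x_n$ independently and uniformly from $W$. Draw in advance one signal for each index and each prediction.

Fix $i$ and condition on the points other than $x_i$. Let $V$ list the signals drawn for those points. Then $x_i$ is independent of $(z,V)$. The bits of $z$ are independent, so
\[
\sum_{x\in W}I(z_x;V)\le H(V)\le nK\ln|\Sigma|.
\]
The prediction at $x_i$ is a function of $x_i$, $V$ and the learner's coins. By Pinsker's inequality it is wrong with probability at least $\frac12-\sqrt{nK\ln|\Sigma|/(2|W|)}$. Sum over $i$ and let $|W|\to\infty$.
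\end{proof}

\subsection{Upper Bounds}

Assume that $\Ndim(\cH)$ and $m=\Pair(\cH)$ are finite. Fix a pool of size $n$, which we may take to be large. Let $F$ be the set of labelings that $\cH$ induces on it, so $\ln|F|=O(L)$. For each easy pair and each easy star, fix a learner as in the definition.

These small learners are our only means of interpreting signals. To run many of them on the same data, we \emph{replay} them. Suppose all points of a small learner's pool have been played. Start the small learner with fresh coins. Whenever it picks a point and makes the recorded prediction, give it the recorded signal. If it makes another prediction, stop. The replay \emph{completes} if it is never stopped.

\begin{lemma}\label{lem:replay}
Suppose that $k$ points of a pool $T$ are tasted and the others receive fixed predictions. Let $v\in\Y^T$ agree with the fixed predictions. Under any concept, the probability that a replay completes with predictions $v$ is $K^{-k}$ times the probability that a real run predicts $v$.
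\end{lemma}
\begin{proof}
The recorded predictions equal $v$ with probability $K^{-k}$. Given this, the recorded signals are independent with laws $P_h(x,v_x)$. So the replay is distributed as a real run until its first departure from $v$.
\end{proof}

A completed replay on a pair \emph{votes} for a labeling if more than half of its predictions agree with that labeling. Suppose all points of a pair of size $m$ are tasted and one of its labelings is true. Lemma~\ref{lem:replay} and Markov's inequality give
\begin{equation}\label{eq:vote}
\Pr[\text{vote for the true labeling}]\ge0.8K^{-m},\qquad \Pr[\text{vote for the other}]\le0.2K^{-m}.
\end{equation}

\subsubsection{Finite $\Ndim(\cH)$ and $\Pair(\cH)$}

\begin{algorithm}[H]
\caption{\textsc{Taste-and-Duel}}
\begin{algorithmic}[1]
\State Taste the first $\lceil\sqrt{nL}\rceil$ points.
\For{each two labelings $f,f'\in F$}
\State Split the tasted points where they differ into groups of $m$, dropping any remainder.
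\State Replay the pair learner on each group. The labeling with strictly more votes beats the other.
\EndFor
\State Pick $\hat f\in F$ that beats every labeling at Hamming distance more than $C\sqrt{nL}$ (any $\hat f$ if none does).
\State Predict $\hat f$ on the remaining points.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sqrt}
If $\Ndim(\cH)$ and $\Pair(\cH)$ are finite, then $\Mr(n)=O(\sqrt{n\log n})$.
\end{theorem}
\begin{proof}
Let $f^*$ be the true labeling, and let $f$ be at distance more than $C\sqrt{nL}$ from it. The number of tasted points where they differ is hypergeometric with mean at least $CL$. It is therefore at least $CL/2$ with probability $1-n^{-C/8}$.

Given the order, the groups vote independently. By \eqref{eq:vote}, each adds at least $0.6K^{-m}$ in expectation to the lead of $f^*$. Take $C$ large. Hoeffding's inequality and a union bound over $F$ show that $f^*$ beats all such $f$ with probability at least $1-1/n$. In that case a valid $\hat f$ exists. It is within $C\sqrt{nL}$ of $f^*$, since two labelings cannot beat each other.
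\end{proof}

\subsubsection{Finite $\Ndim(\cH)$, $\Pair(\cH)$ and $\Star(\cH)$}

Assume now that $s=\Star(\cH)$ is finite too.

\begin{theorem}\label{thm:polylog}
If $\Ndim(\cH)$, $\Pair(\cH)$ and $\Star(\cH)$ are finite, then $\Mr(n)=O(\log^2n/\log\log n)$.
\end{theorem}

Here is the idea. When the center of a star is true, the star learner follows it throughout a typical block. It rarely does so when that block's witness is true. So it can rule out a witness while experimenting only in the \emph{other} blocks. We taste $s-1$ random blocks once, and then replay a star learner for every candidate labeling, with that candidate supplying the last block. A constant number of tasted points thus tests all candidates together.

\paragraph{Batches.} Our learner plays the points in consecutive batches. After each batch it replays the learners of all pairs of size $m$ and all stars of order $s$ inside the batch. It keeps only a \emph{report}, consisting of its own random draws, the points, its predictions, and which replays completed.

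\begin{lemma}\label{lem:minimax}
Suppose that for every finitely supported prior on $\cH$, some batch learner makes at most $V$ expected mistakes. Then some learner makes at most $V$ expected mistakes against every concept.
\end{lemma}
\begin{proof}
Reports take finitely many values. Regarding the replay coins as external, there are finitely many deterministic batch learners. Let $v_h$ be the vector of their expected mistakes against $h$. Fixing the coins of the learner in the hypothesis shows that every convex combination of the $v_h$ has a coordinate at most $V$. Separate their convex hull from the open orthant where all coordinates exceed $V$. The normalized separating functional is a distribution on learners whose cost is at most $V$ against every $h$.
\end{proof}

So fix such a prior. Between batches, let $U$ be the set of unplayed points. Their order is uniform and independent of the concept. For a labeling $g$ of $U$, write $D_f=\{x\in U:f(x)\ne g(x)\}$. For $D\subseteq U$, let $B_k(D)$ be the first $k$ points of $D$ to arrive, which form a uniform $k$-subset of $D$. Set
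\[
\gamma=\frac1{10s^3},\qquad \delta=\frac{\gamma^m}{10m},\qquad R=\lceil4m^2/\delta^m\rceil .
\]
For $R\le\Delta\le|U|$, a \emph{batch at scale $\Delta$} consists of the next $\lceil R|U|/\Delta\rceil$ points. The learner tastes at most $m+s^2$ of them and predicts $g$ on the rest. To taste $B_k(D)$ means to taste those of its points that fall in the batch, which can be done online. We use three facts, in which $|D|\ge\Delta$ and $k\le R$.
\begin{itemize}
\item[(B1)] If $f$ is true, the batch costs at most $m+s^2+2R|D_f|/\Delta$ expected mistakes.
\item[(B2)] $B_k(D)$ lies in the batch with probability at least $1-k/R$. Indeed, the position of its last point has mean $k(|U|+1)/(|D|+1)\le k|U|/\Delta$.
\item[(B3)] For any $D'$, the set $B_m(D)$ lies in both the batch and $D'$ with probability at least $(|D\cap D'|/|D|)^m-2m^2/R$. This follows from (B2), since $m$ independent draws from $D$ collide with probability at most $m^2/R$.
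\end{itemize}
For distributions $\nu,\mu$ on labelings, define the \emph{overlap}
\[
\ov(\nu,\mu)=\E_{f\sim\nu,\,f'\sim\mu}\frac{|D_f\cap D_{f'}|}{|D_f|}.
\]
A distribution $\mu$ on concepts induces one on labelings. We write $P_\mu$ for the law of the report when the concept is drawn from $\mu$.

\begin{lemma}\label{lem:probe}
There is a constant $c_1>0$ with the following property. Let $\Delta\ge R$, and let $\nu$ be supported on labelings with $|D_f|\ge\Delta$. Then there is a batch at scale $\Delta$ such that
\[
\E_{f\sim\nu}\,\TV(P_\mu,P_{\mu_f})\ge c_1
\]
whenever $\ov(\nu,\mu)\le\delta$ and each $\mu_f$ is supported on concepts with labeling $f$.
\end{lemma}
\begin{proof}
We define events $E_f$, determined by the report, and bound $\E_{f\sim\nu}[P_\mu(E_f)-P_{\mu_f}(E_f)]$ from below.

\emph{Case 1: $\ov(\nu,\nu)\ge\gamma$.} Draw $f_1\sim\nu$ and taste $B=B_m(D_{f_1})$. Let $A_f$ be the event that $B$ lies in the batch and in $D_f$. By (B3) and Jensen's inequality, $\E_{f\sim\nu}\Pr[A_f]\ge\gamma^m/2$.

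On $A_f$, the labelings $g$ and $f$ form a pair on $B$. Let $E_f$ be the event that $A_f$ holds and this pair's replay votes for $g$. Under $\mu$, the true labeling equals $g$ on $B$ except with probability $m\delta$. So \eqref{eq:vote} gives
\[
P_\mu(E_f)-P_{\mu_f}(E_f)\ge K^{-m}\bigl(0.8(\Pr[A_f]-m\delta)-0.2\Pr[A_f]\bigr).
\]
The average over $f\sim\nu$ is at least $K^{-m}\gamma^m/5$.

\emph{Case 2: $\ov(\nu,\nu)<\gamma$.} Draw $f_1,\dots,f_{s-1}$ independently from $\nu$ and taste the blocks $T_i=B_s(D_{f_i})$. Given a candidate $f$, put $f_s=f$ and $T_s=B_s(D_f)$. Let $A_f$ be the event that all $s$ blocks lie in the batch and $T_i\cap D_{f_j}=\emptyset$ for $i\ne j$.

On $A_f$, the blocks form a star with center $g$ and witnesses $f_1,\dots,f_s$, and we predicted $g$ throughout $T_s$. Let $E_f$ be the event that $A_f$ holds and this star's replay completes. Put $\kappa=K^{-s(s-1)}$. By Lemma~\ref{lem:replay}, the replay completes with probability $\kappa$ times the probability that a real run follows $g$ throughout $T_s$.

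If $f$ is true, such a run makes at least $s$ mistakes. Hence $P_{\mu_f}(E_f)\le\kappa/10$.

Now draw $f\sim\nu$ and $h\sim\mu$ independently. Let $G$ be the event that $A_f$ holds and $f_h=g$ on all $s$ blocks. By (B2) and union bounds,
\[
\Pr[G]\ge1-s^2/R-s^3\gamma-s^2\delta\ge0.8 .
\]
On $G$, a real run makes at most $s/10$ expected mistakes. So it follows $g$ throughout a uniformly chosen block with probability at least $0.9$. The labelings $f_1,\dots,f_s$ are now independent and identically distributed. Permuting them changes neither $G$ nor the star learner. Thus $T_s$ is a uniformly chosen block, and $\E_{f\sim\nu}P_\mu(E_f)\ge0.72\kappa$. The average difference is at least $\kappa/2$.
\end{proof}

Let $\pi$ be the posterior given the reports so far, and let $H(\pi)$ be the entropy of the labeling under $\pi$. Take $g(x)$ to be a most likely label of $x$, and put
\[
p(x)=\pi\bigl(f(x)\ne g(x)\bigr),\qquad w=\sum_{x\in U}p(x)=\E_{f\sim\pi}|D_f| .
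\]
We call $w$ the \emph{risk}. It is the expected cost of finishing with $g$. Removing points and choosing $g$ again can only lower it, so it is a supermartingale. By concavity, so are $\ln(1+w)$ and $H(\pi)$.

Let $\lambda=L^{1/3}$. For large $n$ we have $\lambda\ge\max\{32,1/\delta\}$. The next two lemmas reduce the entropy when $\pi$ is spread out, and the risk when it is concentrated.

\begin{lemma}\label{lem:spread}
Suppose that $w\ge R\lambda$ and $\pi(|D_f|\ge w/\lambda)\ge1/\lambda$. Then some batch costs $O(\lambda)$ expected mistakes and reduces $H(\pi)$ by $\Omega(1/\lambda)$ in expectation.
\end{lemma}
\begin{proof}
We use scale $\Delta=w/\lambda$, so (B1) gives the cost. The expected drop in entropy is the mutual information between the labeling and the report. Let $\nu$ be $\pi$ conditioned on $|D_f|\ge\Delta$, and let $\pi_f$ be $\pi$ conditioned on the labeling being $f$.

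If $\ov(\nu,\pi)\le\delta$, apply Lemma~\ref{lem:probe} with $\mu=\pi$ and $\mu_f=\pi_f$. By \eqref{eq:info}, the information is at least $2c_1^2/\lambda$.

Otherwise $p$ has average more than $\delta$ on some set $D=D_{f_1}$ with $|D|\ge\Delta$. Taste $B=B_m(D)$. Two independent draws $f,f'\sim\pi$ agree at $x$ with probability at most $1-p(x)$. Let $A_{f,f'}$ be the event that $B$ lies in the batch and they differ throughout $B$. By (B3) and Jensen's inequality, $\E\Pr[A_{f,f'}]\ge\delta^m/2$. By \eqref{eq:vote},
\[
\TV(P_{\pi_f},P_{\pi_{f'}})\ge0.6K^{-m}\Pr[A_{f,f'}].
\]
So \eqref{eq:info} shows that the information is $\Omega(1)$.
\end{proof}

\begin{lemma}\label{lem:clear}
Suppose that $w\ge R\lambda$ and $\pi(|D_f|\ge w/\lambda)<1/\lambda$. Then some sequence of batches costs $O(L)$ expected mistakes and reduces $\ln(1+w)$ by at least $\ln(\lambda/16)$ in expectation.
\end{lemma}
\begin{proof}
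Keep $g$ and $w$ fixed during the sequence. Let $N$ be the set of labelings with $|D_f|<w/\lambda$ at the start. Call $f$ \emph{far} if currently $|D_f|\ge w$. The set of far labelings only shrinks, and it is disjoint from $N$. For the current posterior, define
\[
\Psi=\sum_{f\text{ far}}\sqrt{\pi(f)\,\pi(N)} .
\]
Initially $0<\Psi\le\sqrt{|F|}$.

\textbf{Reducing $\Psi$.} While $\Psi>0$, play the batch of Lemma~\ref{lem:probe} at scale $w$, with $\nu(f)$ proportional to $\sqrt{\pi(f)}$ on far labelings. Let $\mu$ be $\pi$ conditioned on $N$. Then $\ov(\nu,\mu)\le1/\lambda\le\delta$. By Bayes' rule, the value $\Psi'$ after the batch satisfies
\[
\E\Psi'\le\Psi\cdot\E_{f\sim\nu}\Aff(P_\mu,P_{\pi_f})\le(1-c_1^2/2)\,\Psi .
\]
Stop after a fixed number $O(L)$ of batches, chosen so that the final value has $\E\Psi\le1/n$. By (B1), these batches cost $O(L)$ expected mistakes in total.

\textbf{Bounding the new risk.} Let $\pi'$ and $w'$ be the final posterior and risk. Comparing with the old $g$ gives
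\[
w'\le w/\lambda+w\,\pi'(N^c)+n\,\pi'(\text{far}).
\]
We have $\E\pi'(N^c)<1/\lambda$. So the event $G=\{\pi'(N)\ge1/2\}$ fails with probability at most $2/\lambda$. On $G$ we have $\pi'(\text{far})\le\sqrt{\pi'(\text{far})\pi'(N)}\le\Psi$. Hence $\E[w'\mathbf 1_G]\le2w/\lambda+1$. Also $\E w'\le w$ and $w\ge\lambda$. The Cauchy--Schwarz inequality, applied on $G$ and on its complement, gives
\[
\E\sqrt{1+w'}\le\sqrt{2+2w/\lambda}+\sqrt{2(1+w)/\lambda}\le4\sqrt{(1+w)/\lambda}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{algorithm}[H]
\caption{\textsc{Probe-and-Clear}, for a given prior}
\begin{algorithmic}[1]
\While{$w\ge R\lambda$}
\State \textbf{if} $\pi(|D_f|\ge w/\lambda)\ge1/\lambda$ \textbf{then} play the batch of Lemma~\ref{lem:spread}
\State \textbf{else} play the batches of Lemma~\ref{lem:clear}
\State Update $\pi$, $U$, $g$ and $w$.
\EndWhile
\State Predict $g$ on the remaining points.
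\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
Every iteration plays at least one point, so there are at most $n$ iterations. For a large constant $C$, Lemmas~\ref{lem:spread} and~\ref{lem:clear} bound the expected cost of each by the expected drop in
\[
C\lambda^2H(\pi)+\frac{CL}{\ln(\lambda/16)}\ln(1+w).
\]
This potential is nonnegative and starts at $O(L^{5/3}+L^2/\ln L)$. The last line costs at most $R\lambda$. The bound does not depend on the prior, so Lemma~\ref{lem:minimax} applies.
\end{proof}

\subsection{Lower Bounds}

The remaining lower bounds come directly from the definitions.

\begin{lemma}\label{lem:lower}
If $\Pair(\cH)=\infty$, then $M(n)\ge n/10$ for all $n$. If $\Star(\cH)=\infty$, then $M(n)\ge\lfloor\sqrt n\rfloor/10$ for all $n$.
\end{lemma}
\begin{proof}
The adversary presents the pool of a pair of size $n$, or of a star of order $\lfloor\sqrt n\rfloor$, that is not easy.
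\end{proof}

\subsection{Concluding the trichotomy}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:which}]
If $\Ndim(\cH)=\infty$, then $\Sigma$ is finite and Theorem~\ref{thm:linear} gives (i). If $\Pair(\cH)=\infty$, Lemma~\ref{lem:lower} gives (i). Suppose both are finite. If $\Star(\cH)=\infty$, Theorem~\ref{thm:sqrt} and Lemma~\ref{lem:lower} give (ii). Otherwise Theorem~\ref{thm:polylog} gives (iii). The cases exclude one another because $M\le\Mr$.
\end{proof}

\begin{remark}
A bound at a single pool size certifies a bound at all sizes. Under the assumption of Theorem~\ref{thm:main}, if $M(n_0)<n_0/10$ for one $n_0$, then $M(n)=O(\sqrt{n\log n})$. If $M(n_0)<\lfloor\sqrt{n_0}\rfloor/10$ for one $n_0$, then $M(n)$ is at most polylogarithmic.
\end{remark}

\section{Feedback channels}

A \emph{channel} assigns a distribution $P(a,y)$ on a finite set of signals to each prediction $a$ and label $y$. A set of labelings then defines a class through $P_f(x,a)=P(a,f(x))$. Two distinct labels $y,y'$ are \emph{twins} if $P(a,y)=P(a,y')$ for all $a$. A label $y'\ne y$ \emph{hides behind} $y$ if $P(y,y')=P(y,y)$.

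\begin{definition}[\textbf{Blind star number}]
Let $\mathfrak s_P(\cH)$ be the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and labelings $f_0,\dots,f_k$ in the class such that, for each $i\ge1$, the label $f_i(x_i)$ hides behind $f_0(x_i)$, and $f_i(x_j)=f_0(x_j)$ for all $j\ne i$.
\end{definition}

For apple tasting this is the $\emptyset$-centered star number, even if the revealed label is flipped with a fixed probability below $1/2$. If only a paid query reveals the label, it is the ordinary star number. For bandit feedback it is zero.

\begin{theorem}\label{thm:channel}
Let $\cH$ be defined by a channel.
\begin{itemize}
\item If $\Ndim(\cH)=\infty$, or two concepts give twin labels to some point, then $M(n)=\Theta(n)$.
\item Otherwise, if $\mathfrak s_P(\cH)=\infty$, then $M(n)$ is $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.
\item Otherwise $M(n)=O(\log n)$.
\end{itemize}
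\end{theorem}

Splitting the last case according to whether $M$ is bounded gives the four regimes of \cite{DPR}.

\begin{proof}
Infinite dimension is covered by Theorem~\ref{thm:linear}. A pool of $n$ copies of a point with twin labels forces $n/2$ mistakes. Assume from now on that neither occurs. Let $\eta\in(0,1]$ be a lower bound on all nonzero distances $\TV(P(a,y),P(a,y'))$.

\textbf{The middle case.} On a pair of size $m$, tasting $O(\log m)$ points identifies the true labeling with probability $1-1/m$. So $\Pair(\cH)<\infty$, and Theorem~\ref{thm:sqrt} gives the upper bound.

For the lower bound, follow \cite{DPR} and take $k$ copies of each point of a blind star of size $k$. Suppose a learner makes fewer than $k/2$ expected mistakes against $f_0$. Then for some $i$ it predicts $f_0(x_i)$ on every copy of $x_i$ with probability more than $1/2$. This event has the same probability under $f_i$, where it costs $k$ mistakes. So $M(k^2)\ge k/2$.

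\textbf{The last case.} The game on a fixed pool is finite, so by the minimax theorem we may fix a prior. Define $\pi,g,p,w$ as before, now conditioning on all signals. Put $k=\mathfrak s_P(\cH)+2$ and $\alpha=2^{-k}/k^2$. Let $t$ be a large constant, and put $\beta=\alpha/(16t^2)$.

If $w<1$, we finish with $g$. Otherwise we find a move whose expected cost is at most a constant times the expected drop in $H(\pi)+\ln(1+w)$. This potential starts at $O(\log n)$, so that suffices.

\emph{Move 1: some $x$ has $p(x)>\beta$.} Taste it. By \eqref{eq:info}, the information gained is at least $\eta^2\beta/(2K)$.

\emph{Move 2: otherwise, some $x$ has $p(x)>0$, with at least half of this mass on labels that do not hide behind $g(x)$.} Predict $g(x)$. The cost is $p(x)$, and by \eqref{eq:info} the information is at least $\eta^2p(x)/4$.

\emph{Move 3: neither applies.} Give each $(f,x)$ with $x\in D_f$ probability $\pi(f)/w$. Call the marginals $\tilde\pi$ and $\xi$, so that $\xi(x)=p(x)/w\le\beta$. Under this joint law, $f(x)$ hides behind $g(x)$ with probability at least $1/2$.

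We claim that independent draws $f\sim\tilde\pi$ and $x\sim\xi$ have $x\in D_f$ with probability at least $\alpha$. Suppose not, and take $k$ independent draws $(f_i,x_i)$ from the joint law. With probability at least $2^{-k}-k(k-1)\alpha>0$, every $f_i(x_i)$ hides behind $g(x_i)$ and $f_i(x_j)=g(x_j)$ for all $i\ne j$. Then $x_1,\dots,x_{k-1}$ form a blind star with center $f_k$. This contradicts the choice of $k$.

Draw $t$ points independently from $\xi$ and taste each distinct one. A repeat has probability at most $t^2\beta$. Call a labeling of the drawn points \emph{deviant} if the class induces it and it differs from $g$ on at least $\alpha t/2$ of them. Under $\tilde\pi$, the claim shows that the draws are distinct and the true labeling is deviant with probability at least $\alpha/2-t^2\beta$. Under $\pi$, the true labeling equals $g$ on them with probability at least $1-t\beta$.

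There are $t^{O(1)}$ deviant labelings. The observations under each have affinity at most $(1-\eta^2/(2K))^{\alpha t/2}$ with the observations under $g$. So for large $t$, the test ``some deviant labeling is at least as likely as $g$'' has both errors at most $\alpha/16$. Let $Q$ and $\tilde Q$ be the laws of the whole observation $o$ under $\pi$ and $\tilde\pi$. Then
\[
\TV(Q,\tilde Q)\ge\alpha/2-t^2\beta-t\beta-\alpha/8\ge\alpha/4 .
\]
The new risk satisfies $w'\le\E[\,|D_f|\mid o\,]=w\tilde Q(o)/Q(o)$. Since $w\ge1$, Pinsker's inequality gives
\[
\E\ln\frac{1+w}{1+w'}\ \ge\ \KL\Bigl(Q\,\Big\|\,\frac{Q+w\tilde Q}{1+w}\Bigr)\ \ge\ 2(\alpha/8)^2 .
\]
The move costs at most $t$ mistakes.
\end{proof}

\section{Classes at the edges of the gaps}

Apple tasting of singletons has rate $\Theta(\sqrt n)$ against an oblivious adversary \cite{DPR}, and Theorem~\ref{thm:linear} gives rate $\Theta(n)$. We now realize the other two endpoints with binary labels. Both examples use random subsets of $[n]$, which we call \emph{patches}. Put $r=25$.

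\begin{lemma}\label{lem:patches}
Let $J\le n$ and $\rho_1,\dots,\rho_J\in[n^{-2/3},n^{-1/3}]$. For each \emph{level} $j$, draw $n^6$ numbered patches, each containing each point independently with probability $\rho_j$. With probability $1-o(1)$:
\begin{itemize}
\item[(P1)] Any $r$ points lie together in fewer than $r$ patches.
\item[(P2)] If $|T|\le e^{-8}L/\rho_j$, then fewer than $n$ patches of level $j$ contain $L$ or more points of $T$.
\item[(P3)] Every patch of level $j$ has at least $\rho_jn/2$ points.
\end{itemize}
\end{lemma}
\begin{proof}
(P1) fails with probability at most $n^rn^{7r}n^{-r^2/3}=o(1)$. For (P2), a given patch contains $L$ or more points of $T$ with probability at most $(e|T|\rho_j/L)^{\lceil L\rceil}\le n^{-7}$. So (P2) fails with probability at most $J2^nn^{6n}n^{-7n}=o(1)$. (P3) is a Chernoff bound.
\end{proof}

In both examples, $\X$ is a disjoint union of one copy $X_n$ of $[n]$ for each large $n$. Each labeling is zero or the indicator of a patch. By (P1), the VC dimension is less than $30$.

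\begin{proposition}
Consider apple tasting in which the revealed label is flipped with probability $1/4$. Some class has $M(n)=\Theta(\sqrt{n\log n})$.
\end{proposition}
\begin{proof}
Use one level with $\rho=\sqrt{L/n}$. Theorem~\ref{thm:channel} gives the upper bound. On the pool $X_n$, put $\tau=\lfloor e^{-8}L/\rho\rfloor$. Let $A_\ell$ be the event that patch $\ell$ contains at least $L$ of the first $\tau$ eaten points.

Compare the truth $\ell$ with the zero labeling. The event $A_\ell$ is decided by the time $\lceil L\rceil$ points of $\ell$ are eaten, so $\Pr_\ell[A_\ell]\le3^{L+1}\Pr_0[A_\ell]$. By (P2), $\sum_\ell\Pr_0[A_\ell]\le n$. Hence some $\ell$ has $\Pr_\ell[A_\ell]=o(1)$. Outside $A_\ell$, the learner makes at least $\min\{\tau,|\ell|\}-L$ mistakes. This is $\Omega(\sqrt{nL})$ by (P3).
\end{proof}

\begin{theorem}\label{thm:edge}
Some class of finite VC dimension has $M(n)=\Theta(\log^2n/\log\log n)$.
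\end{theorem}

The class has about $L/\ln L$ levels, and each requires a binary search of about $L$ steps. Searching a higher level would settle all lower ones. But the learner cannot find out where to search without playing so many points that an unsettled lower level becomes too costly.

\begin{proof}
\textbf{The class.} On $X_n$ take $J=\lfloor L/(9\ln L)\rfloor$ and $\rho_j=n^{-1/3}L^{-3j}$. Put $\theta=n^{-3}$. Call a choice of \emph{active} patches \emph{regular} if the following holds for every level $j$, every interval $I$ of at least $n^5$ patch numbers, and all $x\ne x'$ in $X_n$:
\begin{itemize}
\item at least $\theta\rho_j|I|/2$ active level-$j$ patches in $I$ contain $x$;
\item at most $2\theta\rho_j^2|I|$ of them contain both $x$ and $x'$.
\end{itemize}
Suppose the patches are random and each is active independently with probability $\theta$. Then these counts are binomial with means at least $n^{2/3}$, and there are polynomially many of them. By Chernoff bounds, we can fix patches satisfying Lemma~\ref{lem:patches} for which such a random choice is regular with probability $1-o(1)$.

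A concept specifies a component $X_n$, an arbitrary set of active patches in it, and one \emph{marked} patch $\sigma_j$ at each level. It has at most one \emph{real} patch, which must be marked and active. Its labeling $f$ is the indicator of the real patch, or zero if there is none.

Each patch carries a \emph{message}, which is blank if the patch is inactive. The message of an active patch of level $j$ says whether its number is at most that of $\sigma_j$. It also names the real patch, if the real patch has level below $j$.

Encode messages and labelings in a prime field depending on $n$, and identify $X_n$ with distinct nonzero field elements. The concept also specifies, for each patch $\ell$, a polynomial $q_\ell$ of degree less than $r$ whose value at $0$ is the message. Finally, it specifies a field element $z_x$ for each $x\in\X$. The signal for prediction $a$ at $x$ has three parts, in which $\ell$ ranges over the patches of $X_n$ containing $x$:
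\begin{enumerate}
\item the number $n$ and the value $z_x+a\cdot\mathrm{code}(f)$;
\item for each $\ell$, a bit saying whether it is active, flipped independently with probability $1/4$;
\item if $a=1$, the label $f(x)$ and the values $q_\ell(x)$.
\end{enumerate}
A patch is \emph{open} once $r$ distinct points of it have been eaten. Its message is then known.

\textbf{The upper bound.} Eating one point resolves any pair. By Theorem~\ref{thm:polylog}, it suffices to learn any star of large order $s$ with $O(\log s)$ expected mistakes. If its pool repeats a point, predicting $0$ and $1$ on two copies reveals $f$. So assume the points are distinct.

Suppose the center is $1$ on some $r$ points. All but at most $r$ witnesses are also $1$ on all of them. By (P1), fewer than $2r$ labelings of the star are induced by concepts. Predict $1$ whenever one of these that is still consistent does. Each mistake eliminates a labeling.

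Otherwise, let $T_i$ be the set of zeros of the center in block $i$, so $|T_i|>s-r$. Call a patch of the concept's component a \emph{candidate} if it contains some $T_i$. There are fewer than $rs$ candidates. If a witness is true, the real patch is an active candidate.

Predict $0$ on $O(\log s)$ points of each $T_i$. This costs $O(\log s)$ mistakes and identifies the active candidates with probability $1-s^{-2}$. If there are none, the center is true. Otherwise let $j$ be their highest level, and open one of that level. Either its message names the real patch, or the only candidate that can be real is $\sigma_j$.

In the latter case, a binary search among the active candidates of level $j$ leaves at most one possibility for $\sigma_j$. It eats $O(r\log s)$ points. Eating one more point, in a set $T_i$ contained in that patch, determines the true labeling of the star.

\textbf{The lower bound: the null prior.} Use the pool $X_n$. Under the prior $\Pi_0$, patches are active independently with probability $\theta$, the marks are independent and uniform, and no patch is real. To obtain $\Pi_j$, condition on $\sigma_j$ being active and make it real.

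In all these priors, the $z_x$ and the nonconstant coefficients of the $q_\ell$ are independent and uniform. So the first part of the signal is useless, and the values $q_\ell(x)$ can be simulated from the messages of open patches. We may therefore assume that the learner sees only the noisy bits, the labels of eaten points, and each message when its patch opens.

Fix a learner. Under $\Pi_0$, each of the following holds with probability $1-o(1)$.

\emph{(a) Any $k\le L^2$ points open at most $k$ active patches.} By (P1), they open at most $rk^r\le n$ patches. A union bound over the sets of points gives failure probability at most $\sum_kn^k(n\theta)^{k+1}=o(1)$.

\emph{(b) While at most $L$ active patches of level $j$ are open, the interval $I_j$ of numbers still possible for $\sigma_j$ has size at least $n^5$.} Fix all randomness except $\sigma_j$. There are at most $2^{L+1}$ sequences of at most $L$ comparison outcomes, and each determines $I_j$. Summing over levels, the failure probability is at most $J2^{L+1}n^5/n^6=o(1)$.

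\emph{(c) While at most $L^2$ points have been eaten, no active patch of level $i$ opens in the first $1/\rho_i$ rounds.} Call a patch of level $i$ \emph{exposed} if, in this period, it opens or $\lceil L\rceil$ of its points are played. By (P1) and (P2), at most $2n$ patches are exposed. Exposure of a patch is decided before the learner sees its message or more than $\lceil L\rceil$ of its noisy bits. So it is at most $3^{L+1}$ times as likely when the patch is active as when it is inactive. Hence
\[
\Pr[\ell\text{ is active and exposed}]\le2\theta3^{L+1}\Pr[\ell\text{ is exposed}].
\]
The sum over all patches and levels is at most $4Jn\theta3^{L+1}=o(1)$.

\textbf{The lower bound: an unsettled level.} Suppose the learner makes at most $JL/100$ expected mistakes against every concept. Under $\Pi_0$ every eaten point is a mistake. So with probability at least $0.9$, it eats at most $JL/10\le L^2$ points. By (a), at most $J/10$ levels then have more than $L$ open active patches.

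By averaging, and by (b) and (c), there is a level $j$ for which the following all hold with probability at least $1/2$, throughout the first $t_j=\lfloor L^3/\rho_j\rfloor\le n$ rounds:
\begin{itemize}
\item the active patches are regular, and at most $L^2$ points have been eaten;
\item $|I_j|\ge n^5$, and no active patch above level $j$ is open.
\end{itemize}
Let $G_t$ be the event that these conditions hold before round $t$ and the learner predicts $0$ in round $t$. Then $\sum_{t\le t_j}\Pi_0(G_t)\ge(t_j-L^2)/2$.

Condition on the active patches and on the learner's view before round $t$. Then $\sigma_j$ is uniform on $I_j$. On $G_t$, regularity shows that with probability at least
\[
\theta(\rho_j/2-2L^2\rho_j^2)\ge\theta\rho_j/3,
\]
the patch $\sigma_j$ is active, contains the current point, and contains no eaten point. On that event, making $\sigma_j$ real changes nothing the learner has seen and turns round $t$ into a mistake. The prior $\Pi_j$ conditions on an event of probability $\theta$. So the expected number of mistakes under $\Pi_j$ is at least
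\[
\frac{\rho_j}{3}\cdot\frac{t_j-L^2}{2}\ge\frac{L^3}{7}>\frac{JL}{100}.
\]
This contradiction proves $M(n)\ge JL/100$ for all large $n$.
\end{proof}

Finally, the assumption of Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}
Some class with infinitely many signals and infinite VC dimension has $M(n)=\tilde\Theta(n^{1/3})$.
\end{proposition}
\begin{proof}
Let $\X=\mathbb N\times\mathbb N$. The labelings are the indicators of finite subsets of a single row. Predicting $0$ returns the label flipped with probability $1/4$. Predicting $1$ reveals all labels in the row.

For the upper bound, eat one point in each row that has more than $n^{2/3}$ pool points. Put $\tau=n^{1/3}L$. In every other row, predict $0$ until the number of signals equal to $1$ exceeds a quarter of the plays in that row by $\tau$, and then eat a point. By Hoeffding's inequality, with probability at least $1-1/n$ all these counts stay strictly within $\tau$ of their means. In that case only the nonzero row can cross its threshold, and it costs $O(\tau)$ mistakes.

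For the lower bound, take $k$ rows of $k^2$ points. Suppose a learner makes fewer than $k/4$ expected mistakes against the zero labeling. Then in some row it eats with probability below $1/4$. Label each point of that row $1$ independently with probability $1/(4k)$. The law of the row's $k^2$ signals for prediction $0$ then has divergence at most $1/12$ from its law under the zero labeling. So their total variation distance is below $1/4$. With probability at least $1/2-o(1)$, the learner never eats in this row and misses at least $k/8$ ones.
\end{proof}

\section{Conclusion and Future Work}

The exponents $0$, $1/2$ and $1$ found for apple tasting are the only ones that occur under any feedback, provided the signal set or the dimension is finite. Both gaps between them are sharp, and a random order suffices to reach the correct exponent.

Several questions remain. The class of Theorem~\ref{thm:edge} uses infinitely many signals. Is the lowest regime always $O(\log n)$ when $\Sigma$ is finite, as it is for channels? Our learners enumerate labelings and use the minimax theorem, and their constants can be very large. Which feedback models admit efficient learners? Finally, we have treated only the realizable setting with an oblivious adversary. We do not know whether the same gaps hold for arbitrary feedback against an adaptive adversary, or what replaces them in the agnostic setting.

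\end{document}
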